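# The Order of Locally Threshold Testable Languages in Strict Sense: Complexity of Choosing the Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(k,r)$-*TTSS* language is specified by its prefixes and suffixes of length $k-1$ and by upper bounds, smaller than $r$, on the number of occurrences of some factors of length at most $k$. The inference algorithms for these languages need $k$ and $r$ in advance. We ask how hard it is to tell whether given values suit a given target. For $r=1$ this takes polynomial time. We prove that, for every fixed $r\ge2$, deciding whether a deterministic automaton accepts a $(k,r)$-*TTSS* language, with $k$ given in unary, is coNEXP-complete, even for finite languages over two symbols. Deciding whether some threshold suits a given $k$ is coNEXP-complete as well. It follows, with no complexity assumption, that the least suitable window cannot be computed in polynomial time. In contrast, deciding whether the state-merging algorithm of Ruiz, España and García converges to the language of a given deterministic automaton is in coNP.

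## 1 Introduction

*Locally Testable Languages (LT)* and *Locally Testable Languages in Strict Sense (LTSS)* are recognized by looking at a word through a window of some length $k$. The least $k$ that serves for a language is called its *order*. It measures the memory of the scanner, and it is the parameter that has to be supplied to the usual inference algorithm for *LTSS* languages [6].

Ruiz, España and García [12] added a second parameter. In their *Locally Threshold Testable Languages in Strict Sense (LTTSS)*, a factor of length at most $k$ may be allowed a limited number of occurrences, below a threshold $r$. They showed that each family $(k,r)$-*TTSS* is identifiable from positive data, and they studied experimentally the effect of varying $k$ and $r$. This suggests a question: *given the target language, can we tell which values of $k$ and $r$ are right for it?*

For the neighbouring families the answer is known. A language is $k$-testable in strict sense iff no word of length $k-1$ leads from two useful states of its minimal automaton to two different useful states (see [4], [2]), and this can be checked in polynomial time. The closest work to ours is that of Kim and McNaughton [7]. They proved that deciding whether a deterministic automaton is $k$-testable, for a given $k$, is coNP-complete, and that computing its order is NP-hard. Locality is PSPACE-complete if the automaton is nondeterministic [1]. With no prescribed parameters, local threshold testability of a deterministic automaton is decidable in polynomial time [13], and the corresponding separation problem is decidable and coNP-hard [11]. We know of no result on the order of *LTTSS* languages.

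We show that passing from $r=1$ to $r=2$ makes the problem provably intractable. Table 1 summarizes the situation.

**Table 1.** Questions about a deterministic automaton $A$, with $k$ given in unary.

| Question | Complexity |
|---|---|
| Is $L(A)$ $(k,1)$-*TTSS*? | polynomial time |
| Is $L(A)$ $k$-testable? | coNP-complete [7] |
| Is $L(A)$ $(k,r)$-*TTSS*, for a fixed $r\ge2$? | coNEXP-complete (Theorem 1) |
| Is $L(A)$ $(k,r)$-*TTSS* for some $r$? | coNEXP-complete (Theorem 1) |
| Does the state-merging algorithm of [12] converge to $L(A)$? | coNP-complete, if the alphabet is part of the input (Proposition 4) |
| Is $L(A)$ $(k,r)$-*TTSS* with restricted factors of length exactly $k$? | in PSPACE (Proposition 5) |

Two ingredients of the lower bound are classical: a long computation is verified through overlapping windows, as in [8], and unwanted paths are excluded by pairs of conflicting marks, as in [5]. They are not sufficient here. If single windows can begin and end a word, so can every fragment of a computation, and the fragments would show that the language is not $(k,r)$-*TTSS* whatever the outcome of the computation. The main step of this paper is an encoding in which cutting out an unwanted fragment creates, at one of its two ends, a second occurrence of a factor that is allowed only once.

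## 2 Preliminaries and Notation

### 2.1 Formal Languages

We mostly keep the notation of [12]. The set of nonempty words of length at most $k$ over $\Sigma$ is $\Sigma_1^k$. The number of occurrences of $w$ as a factor of $x$ is $|x|_w$. The sets of prefixes and suffixes of $L$ are $\mathrm{Pr}(L)$ and $\mathrm{Suf}(L)$. The prefix and the suffix of length $k$ of $x$ are $i_k(x)$ and $f_k(x)$, both equal to $x$ if $|x|<k$. We write

$$n_L(w)=\sup_{x\in L}|x|_w\in\mathbb N\cup\{\infty\}.$$

Deterministic finite automata (*DFA*) may have a partial transition function. We assume that each of their states lies on an accepting path.

A language $L$ is $(k,r)$-*TTSS* [12] if there are $I,F\subseteq\Sigma^{k-1}$, a set $T\subseteq\Sigma_1^k$ of *restricted factors* and a function $g:T\to\{0,\dots,r-1\}$ such that

$$L\cap\Sigma^{k-1}\Sigma^*=\{x\in I\Sigma^*\cap\Sigma^*F:\ |x|_w\le g(w)\ \ \forall w\in T\}.$$

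It is *LTTSS* if this holds for some $k$ and $r$, and *LTSS* if it holds for some $k$ with $r=1$. Restricted factors may be shorter than $k$, as in the definition and in Example 1 of [12]. The automaton in Section 4.2 of [12] counts only factors of length $k$, and we consider that variant in Section 6.2.

### 2.2 Succinct graphs

NEXP is the class of problems solvable in nondeterministic time $2^{n^{O(1)}}$, and coNEXP is the class of their complements. A *succinct graph* has vertex set $\{0,1\}^m$ and is given by a Boolean circuit that decides whether a pair of vertices is an edge. Deciding whether a succinct graph has a Hamiltonian path is NEXP-complete ([10], [9, Chapter 20]). We use the following form of this problem.

> **CYCLE.** The input is a succinct directed graph $G$ on $\{0,1\}^m$ and a positive integer $\ell<2^m$, with the promise that $G$ has exactly $\ell$ non-isolated vertices. Does $G$ have a simple cycle of length $\ell$?

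CYCLE is NEXP-hard. Given a graph on $\{0,1\}^{m-1}$, with $m\ge2$, add one vertex joined in both directions to all its vertices, complete the vertex set with isolated vertices, and take $\ell=2^{m-1}+1$.

## 3 The Order of an *LTTSS* Language

A $(k,r)$-*TTSS* language is also $(k+1,r)$-*TTSS* and $(k,r+1)$-*TTSS*. We call the least $k$ for which $L$ is $(k,r)$-*TTSS* the *order of $L$ at threshold $r$*.

*Example 1.* Over $\{a\}$, the language $\{a^j:j\le p\}$ is $(k,r)$-*TTSS* iff $k+r\ge p+2$. Thus the order does depend on the threshold.

Let $X\subseteq\Sigma^{k-1}\Sigma^*$ and $1\le r\le\infty$. Extending the construction of [12] for finite samples, let $L_{k,r}(X)$ be the set of words $x$ of length at least $k-1$ such that:

- $i_{k-1}(x)\in\mathrm{Pr}(X)$ and $f_{k-1}(x)\in\mathrm{Suf}(X)$;
- $|x|_w\le n_X(w)$ for every $w\in\Sigma_1^k$ with $n_X(w)<r$.

The second condition implies that every factor of $x$ of length at most $k$ occurs in a word of $X$. For $r=1$ it says nothing more. Clearly $X\subseteq L_{k,r}(X)$.

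**Lemma 1.** *Let $L'=L\cap\Sigma^{k-1}\Sigma^*$. Then $L$ is $(k,r)$-TTSS iff $L_{k,r}(L')=L'$. It is $(k,r)$-TTSS for some $r$ iff $L_{k,\infty}(L')=L'$.*

*Proof.* For finite $r$, the language $L_{k,r}(L')$ has the form required by the definition. Conversely, let $(I,F,T,g)$ define $L$. Then $I$ and $F$ contain the prefixes and suffixes of length $k-1$ of $L'$, and $n_{L'}(w)\le g(w)<r$ for $w\in T$. Hence $L_{k,r}(L')\subseteq L'$. Finally, $L_{k,r}(L')$ decreases with $r$, and it equals $L_{k,\infty}(L')$ for large $r$ because $\Sigma_1^k$ is finite. □

On a positive presentation of $L'$, the learner that outputs $L_{k,r}(S)$ for the current sample $S$ converges to $L_{k,r}(L')$. So our question is exactly whether this learner succeeds.

**Proposition 1.** *Given a DFA $A$, $k$ in unary and $r$ in binary, deciding whether $L(A)$ is $(k,r)$-TTSS is in coNEXP. So is deciding whether it is $(k,r)$-TTSS for some $r$.*

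*Proof.* Build a *DFA* for $L'=L(A)\cap\Sigma^{k-1}\Sigma^*$, say with $n$ states. Each value $n_{L'}(w)$ can be computed in polynomial time. To do so, take the product with the string-matching automaton of $w$, remove useless states, and mark the transitions that complete an occurrence of $w$. The value is infinite if a marked transition lies on a cycle. Otherwise it is the largest number of marked transitions on a path.

Let $x$ be a shortest word of $L_{k,r}(L')-L'$, where $r\le\infty$. Suppose that $x=uvw$ with $|u|\ge k-1$, $v$ nonempty and $f_{k-1}(u)=f_{k-1}(uv)$, and that $u$ and $uv$ lead to the same state of the automaton completed with a sink. Then $uw\notin L'$. Also $uw$ has the same prefix and suffix of length $k-1$ as $x$, and $|uw|_y\le|x|_y$ for all $y\in\Sigma_1^k$. This contradicts the choice of $x$.

Hence $|x|<k+(n+1)|\Sigma|^{k-1}$, and $x$ can be guessed and checked in exponential time. □

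Our main result is that this bound is tight.

**Theorem 1.** *Let the input be a DFA $A$ over $\{0,1\}$ and an integer $k$ in unary.*

1. *For every fixed $r\ge2$, deciding whether $L(A)$ is $(k,r)$-TTSS is coNEXP-complete. It remains hard when $L(A)$ is finite.*
2. *Deciding whether $L(A)$ is $(k,r)$-TTSS for some $r$ is coNEXP-complete. It remains hard when $L(A)$ is known to be LTSS.*

The proof has two parts. In Section 4 we use a large alphabet and count only certain factors, called keys. In Section 5 we pass to two symbols and make all the other counts irrelevant.

## 4 A Finite Language Associated with a Succinct Graph

Fix an instance $(G,\ell)$ of CYCLE and a constant $d\ge4$. Let $D=d+1$ and $H=2D$.

A walk in $G$ will be written as a sequence of *stages*. Each stage has a long *zone*, in which one vertex is repeated, and a *record*, which stores the vertices of nearby stages. It also has *guards*, which are copies of the factors that would be created by cutting the word inside the zone that lies $D$ stages before or after.

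### 4.1 The frame

Every symbol of the alphabet $\Gamma$ has a *name*, and some symbols also carry a bit. There are four kinds:

- *vertex symbols*, formed by a name $a_{s,j}$ and a bit;
- *record symbols*, formed by a name $\rho_{s,i}$, with $1\le i\le R$, and a bit;
- the *markers* $\triangleright$ and $\triangleleft$;
- the *tokens* $t_{i,0}$ and $t_{i,1}$, with $1\le i<P$.

In these names $s$ is read modulo $H$ and $j$ modulo $m$. Markers and tokens are their own names. The number $R$ is fixed below, and

$$q=2m(m+1)+R,\qquad P=4q,\qquad N=HP,\qquad k=dP-q+1.$$

Note that $m+2\le q$ and $3P<k-1<k<N$.

The *frame* is a sequence of names indexed by the integers. Its *stage* $s$ occupies the positions $sP+j$ with $0\le j<P$, and $j$ is called the *offset*. Stage $s$ consists of the following parts, in this order.

1. The *zone* $a_{s,0}\,a_{s,1}\cdots a_{s,3q-1}$.
2. The *forward guards* $\triangleright\,a_{s+D,j}\cdots a_{s+D,j+m-1}$, for $j=0,\dots,m-1$.
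3. The *backward guards* $a_{s+D,j}\cdots a_{s+D,j+m-1}\,\triangleleft$, for $j=0,\dots,m-1$.
4. The *record* $\rho_{s,1}\cdots\rho_{s,R}$.

The frame has period $N$, and a record name determines its position modulo $N$. When a word is placed on consecutive positions, a symbol *agrees* with the frame if it has the name that the frame has there. A sequence of vertex symbols *spells* a vertex $v=v[0]\cdots v[m-1]$ if each of its symbols named $a_{s,j}$ carries the bit $v[j\bmod m]$.

The bits of the record of stage $s$ hold vertices $V_s(-D),\dots,V_s(D)$, a counter $C_s$ wide enough to write $\ell H+1$, auxiliary bits and padding. Consider these conditions on stages $s$ and $s+1$:

- **(a)** $V_{s+1}(i)=V_s(i+1)$ for $-D\le i<D$.
- **(b)** The forward guards of stage $s$ spell $V_s(-D)$, and its backward guards spell $V_s(D)$.
- **(c)** $(V_s(-D),V_s(D))$ is an edge of $G$, and $C_{s+1}=C_s+1$ as integers.

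Use one auxiliary bit of record $s$ for each gate of a circuit that tests (c), as in [14]. We obtain a conjunction $\Phi_s$ of polynomially many clauses, each on at most three bits, which has the same form for all $s$. The formula $\Phi_s$ implies (a)–(c). Conversely, if (a)–(c) hold, then $\Phi_s$ is satisfied by some choice of the auxiliary bits of record $s$, and these bits occur in no other $\Phi_\sigma$.

The number of clauses does not depend on the padding, so we choose the padding to make $R$ at least that number. Adding clauses that are always true, we number the clauses of $\Phi_s$ from $0$ to $P-1$ in such a way that *clause $0$ is always true*.

### 4.2 The language $M$

Let $e=sP+j$ with $0\le j<P$. A *window at $e$* is a word of length $k$ that agrees with the frame on the positions $e,\dots,e+k-1$. Its last position is $(s+d)P+j-q$. So it meets only stages among $s,\dots,s+d$, and it contains the whole of stages $s+1$ and $s+2$. The window is *valid* if it passes three tests:

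- **(T1)** Clause $j$ of $\Phi_{s+1}$ holds.
- **(T2)** If $j<3q$, the first symbol carries bit $j\bmod m$ of $V_{s+2}(-2)$.
- **(T3)** If $j\ge q$, the last symbol carries bit $(j-q)\bmod m$ of $V_{s+1}(d-1)$.

The symbol tested in (T2) lies in the zone of stage $s$, and the one tested in (T3) lies in the zone of stage $s+d$. Validity is not affected by shifting $e$ by a multiple of $N$.

The *types* are the integers $0,\dots,N-1$ and a special type $*$. An integer type $\tau$ is *forward* if $\tau\bmod P<2q$, and *backward* otherwise. The *position* of a type is $p(\tau)=\tau$ for integers, and $p(*)=0$.

Since $P>4H$, there are at most $P^2/4+1\le2^{P-1}$ types. Give each type a different code $\varepsilon_1\cdots\varepsilon_{P-1}\in\{0,1\}^{P-1}$, and define:

- $\alpha_\tau=t_{1,\varepsilon_1}\cdots t_{P-1,\varepsilon_{P-1}}$, followed by $\triangleright$ if $\tau$ is forward;
- $\beta_\tau=t_{1,1-\varepsilon_1}\cdots t_{P-1,1-\varepsilon_{P-1}}$, preceded by $\triangleleft$ if $\tau$ is backward.

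These words have length at most $P$. The words $\alpha_\tau$ and $\beta_{\tau'}$ have a token in common iff $\tau\ne\tau'$.

Let $M$ be the set of words $\alpha_\tau y\beta_\tau$ such that $y$ is a valid window at $p(\tau)$ and, if $\tau=*$, the counter $C_1$ of $y$ is $1$ or $\ell H+1$.

A *key* is a token, or a word $\triangleright u$ or $u\triangleleft$ in which $u$ consists of $m$ vertex symbols. Define

$$\widehat M=\{x\in L_{k,1}(M):\ \text{no key occurs twice in }x\}.$$

### 4.3 Properties of $M$ and $\widehat M$

**Lemma 2.**

1. *$M$ is finite, and a DFA for $M$ can be built in polynomial time.*
2. *No key occurs twice in a word of $M$. Hence $M\subseteq\widehat M$.*
3. *Every factor of length $2P$ of a word of $M$ contains a key.*

*Proof.* 1. The automaton reads $\alpha_\tau$ along a tree. It then stores $\tau$, the number of symbols read, and the at most seven bits involved in (T1)–(T3). For $\tau=*$, two more flags compare $C_1$ with $1$ and with $\ell H+1$.

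2\. The tokens of $\alpha_\tau y\beta_\tau$ are all different. Let $y$ start in stage $s$. The vertex names in its guards have first index among $s+d+1,\dots,s+2d+1$, with a different value for each stage. A marker in $\alpha_\tau$ is followed by a name with first index $s$. A marker in $\beta_\tau$ is preceded by a name with first index $s+d$. All these indices are different modulo $H=2d+2$. Within one stage, the guards of the same direction differ in the second index. So two occurrences of keys never have the same sequence of names.

3\. If the factor has no token, it contains $2P-1$ consecutive symbols of $y$. These include a whole stage, and therefore a guard. □

**Lemma 3.** *Every $x\in\widehat M$ has the form $\alpha_\tau z\beta_\tau$, where $|z|=k+hN$ for some $h\ge0$. When $z$ is placed starting at $p(\tau)$, all its factors of length $k$ are valid windows. If $\tau=*$, both $C_1$ and $C_{hH+1}$ belong to $\{1,\ell H+1\}$. In particular, $x\in M$ if $h=0$.*

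*Proof.* Place each word $\alpha_\tau y\beta_\tau$ of $M$ so that $y$ starts at $p(\tau)$. Its symbols that disagree with the frame are exactly those of $\alpha_\tau$ and $\beta_\tau$. Indeed, the frame has no tokens, no $\triangleright$ just before a zone position, and no $\triangleleft$ just after one. Also, every factor of length $k-1$ of a word of $M$ contains a record symbol.

The word $i_{k-1}(x)$ is a prefix of a word of $M$ of some type $\tau$, and $f_{k-1}(x)$ is a suffix of a word of $M$ of some type $\tau'$. Since $k-1>2P$, we have $x=\alpha_\tau z\beta_{\tau'}$ with $z$ nonempty. No token is repeated, so $\tau=\tau'$. Place $x$ so that $z$ starts at $p(\tau)$.

The record symbols of $i_{k-1}(x)$ agree with the frame. Suppose that a factor of $x$ occurs in a word of $M$ and that one of its record symbols agrees with the frame in $x$. Then its positions in the two words are congruent modulo $N$, and all its record symbols agree. Moving from left to right, we obtain:

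(†) A factor of $x$ of length $k-1$ or $k$ has the same position modulo $N$ in $x$ as in any word of $M$ that contains it.

In a factor of length $k$ of a word of $M$, only the first $P$ and the last $P$ symbols can disagree with the frame. By (†), the $(P+1)$-th symbol of every factor of length $k$ of $x$ agrees. The remaining symbols of $z$ lie in $i_{k-1}(x)$ or in $f_{k-1}(x)$, so they agree as well.

Applying (†) to $f_{k-1}(x)$ gives $|z|\equiv k\pmod N$. As $k<N$, we get $|z|=k+hN$ with $h\ge0$. A factor of length $k$ of $z$ occurs in a word of $M$ and, by (†), agrees with the frame there. It is therefore the central window of that word, and it is valid.

Finally, let $\tau=*$. Then $i_{k-1}(x)$ contains stage $1$, because $k-1>3P$. The word $f_{k-1}(x)$ contains all of the last window except its first $P$ symbols, so it contains stage $hH+1$. Both words come from words of $M$ of type $*$, which gives the condition on the counters. □

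The next lemma shows that the guards exclude all the unwanted fragments.

**Lemma 4.** *In Lemma 3, if $h\ge1$ then $\tau=*$.*

*Proof.* Suppose that $\tau=sP+j$ with $0\le j<P$, and let $s'=s+hH$. The first window of $z$ starts in stage $s$ and the last one starts in stage $s'$, both at offset $j$.

All the windows that start in stages $s+1,\dots,s'-1$ are factors of $z$. By (T1), $\Phi_\sigma$ holds for $s+2\le\sigma\le s'$. By (a), for $s+2\le\sigma\le s'+1$ the vertex $V_\sigma(i)$ depends only on $\sigma+i$.

1. Let $\tau$ be forward, so $j<2q$. The first $m$ windows start in stage $s$ at offsets below $3q$. The word $u$ formed by the first $m$ symbols of $z$ lies in the zone of stage $s$, and by (T2) it spells
$$V_{s+2}(-2)=V_{s+D}(-D).$$
By (b), the forward guards of stage $s+D$ spell this same vertex. Their names have first index $s+2D\equiv s\pmod H$, so one of them is $\triangleright u$. But $\alpha_\tau$ ends with $\triangleright$, so this key occurs twice in $x$.

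2. Let $\tau$ be backward, so $j\ge2q$. The last $m$ windows start in stage $s'$ at offsets above $q$. The word $u$ formed by the last $m$ symbols of $z$ lies in the zone of stage $s'+d$, and by (T3) it spells
$$V_{s'+1}(d-1)=V_{s'-1}(D).$$
By (b), the backward guards of stage $s'-1$ spell this same vertex. Their names have first index $s'-1+D=s'+d$, so one of them is $u\triangleleft$. But $\beta_\tau$ begins with $\triangleleft$, so this key occurs twice in $x$.

Both cases contradict $x\in\widehat M$. □

**Proposition 2.** *$\widehat M\ne M$ iff $G$ has a simple cycle of length $\ell$. Every word of $\widehat M-M$ is longer than $2^m$.*

*Proof.* Let $x\in\widehat M-M$. By Lemmas 3 and 4, $x=\alpha_*z\beta_*$ with $|z|=k+hN$ and $h\ge1$. By (T1), $\Phi_\sigma$ holds for $1\le\sigma\le hH$. Hence $C_{hH+1}=C_1+hH$. Both counters lie in $\{1,\ell H+1\}$, so $h=\ell$. The instances built in Section 2.2, which are the only ones we use, have $\ell>2^{m-1}$; we assume this from now on. Thus $|x|>\ell N>2^m$.

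Put $v_i=V_{1+iH}(-D)$ for $0\le i\le\ell$. For $i<\ell$, condition (a) gives $V_{1+iH}(D)=v_{i+1}$, so $(v_i,v_{i+1})$ is an edge by (c).

The guards of the stages $1+iH$ have the same names, and no key is repeated. By (b), the forward guards show that $v_0,\dots,v_{\ell-1}$ are distinct, and the backward guards show that $v_1,\dots,v_\ell$ are distinct. There are only $\ell$ non-isolated vertices. Hence $v_\ell=v_0$, and we have the cycle.

Conversely, let $v_0,\dots,v_{\ell-1}$ be a simple cycle, with indices read modulo $\ell$, and let $v_\bot$ be an isolated vertex. Assign bits to stages $0,\dots,\ell H+d$ as follows.

- For every $\sigma$, let $V_\sigma(i)=v_{\lfloor(\sigma+i)/H\rfloor}$, and let the zone of stage $\sigma$ spell $V_\sigma(0)$.
- For $\sigma\le\ell H+1$, let $C_\sigma=\sigma$.
- For $1\le\sigma\le\ell H$, fill the guards according to (b). Then (a)–(c) hold, and we choose the auxiliary bits so that $\Phi_\sigma$ holds.
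- In stages $0$ and $\ell H+1,\dots,\ell H+d$, let the guards spell $v_\bot$.

The other bits are arbitrary. Let $z$ be the word on positions $0,\dots,\ell N+k-1$, and let $x=\alpha_*z\beta_*$.

Every window of $z$ passes (T2) and (T3). It also passes (T1): the last window tests a clause numbered $0$, and the others test clauses of $\Phi_1,\dots,\Phi_{\ell H}$. So every window occurs in a word of $M$. Moreover $\alpha_*y\beta_*\in M$ when $y$ is the first or the last window. Therefore $x\in L_{k,1}(M)$.

The keys of $x$ are its tokens, which are distinct, and its guards. Two guards with the same names lie in stages that are congruent modulo $H$. Each congruence class has $\ell$ stages in $1,\dots,\ell H$, and their guards of a given direction spell $\ell$ different vertices of the cycle. The class has at most one further stage, whose guards spell $v_\bot$. Thus $x\in\widehat M$, and $x$ is too long to belong to $M$. □

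## 5 Languages over Two Symbols

### 5.1 The coding

Let $c=\lceil\log_2|\Gamma|\rceil$, and give each $a\in\Gamma$ a different code word $\bar a\in\{0,1\}^c$. Define

$$\#=01^{c+1}0,\qquad \eta(a_1\cdots a_n)=\#\,\bar a_1\,\#\cdots\#\,\bar a_n\,\#,$$

$$\mu=2c+3,\qquad \kappa=(k-1)\mu+c.$$

The word $\#$ occurs in $\eta(x)$ only at the displayed places. Consequently $|\eta(x)|_{\eta(u)}=|x|_u$ for every nonempty $u$.

**Lemma 5.** $L_{\kappa,1}(\eta(M))=\eta(L_{k,1}(M))$.

*Proof.* Let $x\in L_{k,1}(M)$. The prefix of length $\kappa-1$ of $\eta(x)$ is a prefix of $\eta(i_{k-1}(x))$, and symmetrically for the suffix. A factor that meets $k+1$ code words has at least $(k-1)\mu+c+5$ bits. So a factor of length at most $\kappa$ lies in $\eta(u)$ for some factor $u$ of $x$ with $|u|\le k$. Hence $\eta(x)\in L_{\kappa,1}(\eta(M))$.

Let $X\in L_{\kappa,1}(\eta(M))$. It begins with $\#$. Whenever an occurrence of $\#$ in $X$ is followed by $\mu$ more bits, these have the form $\bar a\#$, because the same is true in $\eta(M)$. Thus $X=\eta(x)w$ with $|w|<\mu$. Since $\#w$ is a suffix of a word of $\eta(M)$, the word $w$ is empty.

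From $|X|\ge\kappa-1$ we get $|x|\ge k-1$. The prefix and the suffix of length $\kappa-1$ of $X$ contain its first and last $k-1$ code words, so $i_{k-1}(x)\in\mathrm{Pr}(M)$ and $f_{k-1}(x)\in\mathrm{Suf}(M)$. A factor $a_1\cdots a_k$ of $x$ gives a factor $\bar a_1\#\cdots\#\bar a_k$ of $X$ of length $\kappa$. The latter occurs in a word of $\eta(M)$, so the former occurs in a word of $M$. Hence $x\in L_{k,1}(M)$. □

### 5.2 Removing the other restrictions

The language $\eta(M)$ also imposes bounds on factors that contain no key. We remove these bounds by adding words that repeat such factors and cannot be combined with the words of $\eta(M)$.

Fix $r\ge2$ and take $d=3r+1$. A *coded key* is a word $\eta(u)$ where $u$ is a key. Its length is at most $(m+2)\mu\le\kappa-1$. Let $\theta=1^{c+2}$, which occurs in no word $\eta(x)$.

Let $B_1$ be the set of binary words of length at least $\kappa-1$ that contain no coded key and in which every factor of length $\kappa-1$ contains $\theta$. Put

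$$B_0=B_1\cap\{0,1\}^{\kappa-1},\qquad K_0=\eta(M)\cup B_0,\qquad K_1=\eta(M)\cup B_1.$$

All the words of $K_0$ and $K_1$ have length at least $\kappa-1$.

**Lemma 6.** *$K_0$ is finite and $K_1$ is LTSS. DFAs for both can be built in polynomial time.*

*Proof.* The sets $\eta(M)$ and $B_0$ are finite. Beyond the length of the longest word of $\eta(M)$, the language $K_1$ is defined by finitely many forbidden factors. So it is *LTSS*.

A *DFA* for $\eta(M)$ is obtained from Lemma 2. The conditions on the length and on $\theta$ need only counters bounded by $\kappa$.

It remains to detect coded keys. Two occurrences of words of the form $\#\bar a\#$ start at least $\mu$ bits apart, and they represent consecutive symbols exactly when this distance is $\mu$. An automaton recognizes them by storing the last $3c+6$ bits, for which there are $O(|\Gamma|^3)$ possibilities. It also stores the distance to the previous occurrence (up to $\mu+1$), the number of consecutive vertex symbols (up to $m$), and whether $\triangleright$ precedes them. This suffices to detect keys.

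The required automata are products of a constant number of these. □

**Proposition 3.** *We have $L_{\kappa,r}(K_0)=\eta(\widehat M)\cup B_0$. For every $r'$ with $2\le r'\le\infty$, we have $L_{\kappa,r'}(K_1)=\eta(\widehat M)\cup B_1$.*

*Proof.* Let $i\in\{0,1\}$, and put $r'=r$ if $i=0$. We first establish two facts.

(A) *Every coded key $w$ has $n_{K_i}(w)\le1$.* This follows from Lemma 2(2) and the definition of $B_1$.

(B) *Every nonempty factor $w$ of a word of $\eta(M)$ that contains no coded key has $n_{K_0}(w)\ge r$ and $n_{K_1}(w)=\infty$.*

To prove (B), note that a factor of length $(2P+2)\mu$ contains the coding of $2P$ consecutive symbols. By Lemma 2(3), $|w|<(2P+2)\mu$. Therefore

$$r\,|\theta w|\le3rP\mu=(d-1)P\mu\le\kappa-1.$$

A coded key begins and ends with $0$ and does not contain $\theta$. So it cannot meet any of the displayed copies of $\theta$ in $\theta w\theta w\cdots$, and this infinite word has no coded key. Since $r\ge2$, each of its factors of length $\kappa-1$ contains $\theta$. Thus all its prefixes of length at least $\kappa-1$ belong to $B_1$. The shortest of them belongs to $B_0$ and contains $w$ at least $r$ times. This proves (B).

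Now let $X\in L_{\kappa,r'}(K_i)$. In a factor of length $\kappa$ of a word of $K_i$, the prefix and the suffix of length $\kappa-1$ either both contain $\theta$ or both avoid it. So there are two cases.

1. All the factors of length $\kappa-1$ of $X$ contain $\theta$. They then come from words of $B_i$ and contain no coded key, so $X\in B_1$. If $i=0$, no factor of length $\kappa$ of a word of $K_0$ contains $\theta$. Hence $|X|=\kappa-1$ and $X\in B_0$.

2. None of them contains $\theta$. Then the prefix and suffix of length $\kappa-1$ of $X$, and its factors of lengths $\kappa-1$ and $\kappa$, come from words of $\eta(M)$. By Lemma 5, $X=\eta(x)$ with $x\in L_{k,1}(M)$. By (A), and since $r'\ge2$, no key occurs twice in $x$. Hence $x\in\widehat M$.

For the other inclusion, $B_i\subseteq K_i\subseteq L_{\kappa,r'}(K_i)$. Let $X=\eta(x)$ with $x\in\widehat M$. By Lemma 5, $X$ satisfies the conditions on its prefix and suffix, and each of its nonempty factors $w$ of length at most $\kappa$ occurs in a word of $\eta(M)$. If $w$ contains a coded key, then $|X|_w=1\le n_{K_i}(w)$. If it does not, then $n_{K_i}(w)\ge r'$ by (B), and no bound is imposed on $w$. Hence $X\in L_{\kappa,r'}(K_i)$. □

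### 5.3 Proof of Theorem 1 and consequences

*Proof of Theorem 1.* The upper bounds are Proposition 1. The coding $\eta$ is injective and its image is disjoint from $B_1$. By Lemma 1 and Propositions 2 and 3, the following statements are equivalent:

- $G$ has no simple cycle of length $\ell$;
- $K_0$ is $(\kappa,r)$-*TTSS*;
- $K_1$ is $(\kappa,r')$-*TTSS* for some $r'$.

The number $\kappa$ is polynomial in the size of the instance. With Lemma 6, this gives polynomial reductions from the complement of CYCLE to both problems. For the second problem we may carry out the construction with $r=2$. □

**Corollary 1.** *The problems of Theorem 1 belong neither to NP nor to coNP. For every fixed $r\ge2$, no polynomial-time algorithm computes the order at threshold $r$ of a finite binary language given by a DFA.*

*Proof.* If a coNEXP-hard problem is in coNP, then NEXP = NP. If it is in NP, then coNP $\subseteq$ coNEXP $\subseteq$ NP, so NP = coNP and the same equality follows. This contradicts the nondeterministic time hierarchy theorem [3]. An algorithm for the order would decide the first problem of Theorem 1 for finite languages. □

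**Corollary 2.** *Fix $r\ge2$. For every $m\ge2$ there are a finite binary language $K$ and an integer $\kappa$ such that $L_{\kappa,r}(K)\neq K$, although both languages have the same words of length at most $2^m$. Both $\kappa$ and the size of the minimal DFA of $K$ are polynomial in $m$.*

*Proof.* Start from the complete graph on $\{0,1\}^{m-1}$, take $K=K_0$, and apply Propositions 2 and 3. □

So a wrong choice of window may become visible only on exponentially long words.

## 6 Two Easier Problems

In this section $k$ is given in unary, $r$ in binary, and the alphabet is part of the input. Both results rest on the fact that prefixes of the target language can be shortened without changing the counts that matter.

**Lemma 7.** *Let $L$ be accepted by a DFA with $n$ states, and let $u\in\mathrm{Pr}(L)$. There is a word $u'$ with $|u'|<n(2k+n)$ that leads to the same state as $u$, has the same $i_{k-1}$ and $f_{k-1}$, and satisfies $|u'|_w=|u|_w$ for every $w\in\Sigma_1^k$ with $n_L(w)<\infty$.*

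*Proof.* Write $u=u_1a_1u_2\cdots a_{p-1}u_p$ with $p\le n$, where each $u_i$ is read inside a strongly connected component and each symbol $a_i$ changes component. If $|u_i|\ge2k+n$, keep the first $k$ and the last $k$ symbols of $u_i$, and replace the rest by a shortest word between the same two states.

A nonempty word $w$ read inside a component lies on a closed path, so $n_L(w)=\infty$. Hence every occurrence that must be counted, before or after the replacement, contains some $a_i$. The $k$ symbols on each side of every $a_i$ are unchanged, and so are the ends of the word. □

### 6.1 Convergence of the state-merging algorithm

Algorithm $(k,r)$-TTSSI of [12] works on the prefix tree of a sample $S$. It makes $u$ final if $f_{k-1}(u)=f_{k-1}(x)$ for some $x\in S$. It merges $u$ and $v$ if $f_{k-1}(u)=f_{k-1}(v)$ and $|u|_w=|v|_w$ for all $w\in\Sigma_1^k$ with $n_S(w)<r$. It creates only transitions that occur in the sample, so it may identify a language that is not $(k,r)$-*TTSS*.

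**Proposition 4.** *Given a DFA $A$, $k$ and $r$, deciding whether $(k,r)$-TTSSI identifies $L(A)$ in the limit is coNP-complete. It is hard already for $k=1$ and $r=2$.*

*Proof.* Let $L=L(A)$, and let $\sim$ be the merging relation defined with $n_L$ in place of $n_S$. It is a right congruence with finitely many classes on $\mathrm{Pr}(L)$. On every presentation of $L$, the hypotheses stabilize to the automaton whose states are these classes and whose transitions lead from $[v]$ to $[va]$ for $va\in\mathrm{Pr}(L)$. This automaton accepts exactly $L$ iff the following two conditions hold.

1. If $u\in\mathrm{Pr}(L)$ and $f_{k-1}(u)=f_{k-1}(x)$ for some $x\in L$, then $u\in L$.
2. If $u,va\in\mathrm{Pr}(L)$ and $u\sim v$, then $ua\in\mathrm{Pr}(L)$.

Indeed, by induction, condition 2 implies that the automaton reads only words of $\mathrm{Pr}(L)$, and then condition 1 implies that it accepts only words of $L$. If condition 1 fails, $u$ is wrongly accepted. If condition 2 fails and $vay\in L$, then $uay$ is wrongly accepted.

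By Lemma 7, a failure is witnessed by words of polynomial length. It can be checked in polynomial time, since $n_L(w)$ is needed only for factors of those words. So the problem is in coNP.

For hardness, take a formula in 3-CNF. Use symbols $\vdash$, $\dashv$, $\diamond$, and a symbol $(i,j,b)$ for each variable $i$, each clause $j$ containing it and each bit $b$. A *list* is a word that contains exactly one triple for each such pair $(i,j)$.

- Let $U$ be the set of words $\vdash y\dashv$ in which $y$ is a list sorted by $(i,j)$ whose bits depend only on $i$.
- Let $W$ be the set of words $\dashv y\vdash$ in which $y$ is a list sorted by $(j,i)$ and the bits given for each clause satisfy it.

The language $L=\mathrm{Pr}(U\diamond)\cup\mathrm{Pr}(W)$ has a *DFA* of polynomial size. It is closed under prefixes, so condition 1 holds. None of its words repeats a symbol, so for $k=1$ and $r=2$ two of its words are equivalent iff they have the same set of symbols. For different words this can happen only if one lies in $U$ and the other in $W$. Such a pair exists iff the formula is satisfiable, and it violates condition 2 with $a=\diamond$. □

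### 6.2 Restricted factors of a single length

**Proposition 5.** *If the definition of $(k,r)$-TTSS is modified to require $T\subseteq\Sigma^k$, then deciding whether a DFA accepts a $(k,r)$-TTSS language is in PSPACE.*

*Proof.* We may assume that $L\subseteq\Sigma^{k-1}\Sigma^*$. Define $E$ as $L_{k,r}(L)$, but with $w$ ranging over $\Sigma^k$. As in Lemma 1, we have to decide whether $E-L$ is empty.

Let $x\in E-L$, and let $u$ be the longest prefix of $x$ in $\mathrm{Pr}(L)$. Then $|u|\ge k-1$. Replacing $u$ as in Lemma 7 keeps $x$ in $E-L$, so we may assume that $u$ has polynomial length. If $x=u$, it can be guessed and checked.

Otherwise $x$ has a prefix $ua\notin\mathrm{Pr}(L)$. Guess it, and check that it respects the bounds. Consider the graph on $\Sigma^{k-1}$ with an edge from $i_{k-1}(w)$ to $f_{k-1}(w)$ for each $w\in\Sigma^k$ such that $n_L(w)\ge r$ or $|ua|_w<n_L(w)$. The word $ua$ extends to a word of $E$ iff this graph has a path from $f_{k-1}(ua)$ to an element of $\mathrm{Suf}(L)$, because a simple path uses each edge at most once. Such a path can be guessed in polynomial space, and Savitch's theorem (see [9]) completes the proof. □

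Thus the shorter restricted factors are necessary for Theorem 1, unless PSPACE = NEXP.

## 7 Conclusions

We have determined the complexity of deciding whether a window, given in unary, suits the language of a *DFA*. The problem is polynomial at threshold $1$ and coNEXP-complete at every fixed threshold $r\ge2$, even for finite binary languages. Leaving the threshold free does not lower the complexity for arbitrary *DFA*. By Corollary 1, the problem is strictly harder than the corresponding one for locally testable languages. The success of the state-merging algorithm of [12], on the other hand, can be decided in coNP.

We have not determined the exact complexity of the variant of Section 6.2. We also leave open whether the order at threshold $r\ge2$ can be approximated efficiently, as the order of a locally testable automaton can [7].

## References

1. Amarilli, A., Monet, M. and De Pretto, R. *Locality testing for NFAs is PSPACE-complete*. arXiv:2511.07361, 2025.
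2. Caron, P. *Families of locally testable languages*. Theoretical Computer Science 242, pp. 361–376, 2000.
3. Cook, S.A. *A hierarchy for nondeterministic time complexity*. Journal of Computer and System Sciences 7, pp. 343–353, 1973.
4. de Luca, A. and Restivo, A. *A characterization of strictly locally testable languages and its application to subsemigroups of a free semigroup*. Information and Control 44, pp. 300–319, 1980.
5. Gabow, H.N., Maheshwari, S.N. and Osterweil, L.J. *On two problems in the generation of program test paths*. IEEE Trans. on Software Engineering SE-2, pp. 227–231, 1976.
6. García, P. and Vidal, E. *Inference of k-testable languages in the strict sense and application to syntactic pattern recognition*. IEEE Trans. on Pattern Analysis and Machine Intelligence 12, pp. 920–925, 1990.
7. Kim, S.M. and McNaughton, R. *Computing the order of a locally testable automaton*. SIAM Journal on Computing 23, pp. 1193–1215, 1994.
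8. Meyer, A.R. and Stockmeyer, L.J. *The equivalence problem for regular expressions with squaring requires exponential space*. Proc. 13th Symposium on Switching and Automata Theory, pp. 125–129, 1972.
9. Papadimitriou, C.H. *Computational Complexity*. Addison-Wesley, 1994.
10. Papadimitriou, C.H. and Yannakakis, M. *A note on succinct representations of graphs*. Information and Control 71, pp. 181–185, 1986.
11. Place, T., van Rooijen, L. and Zeitoun, M. *On separation by locally testable and locally threshold testable languages*. Logical Methods in Computer Science 10(3:24), 2014.
12. Ruiz, J., España, S. and García, P. *Locally threshold testable languages in strict sense: application to the inference problem*. Proc. ICGI 1998, LNCS 1433, Springer, pp. 150–161, 1998.
13. Trahtman, A.N. *An algorithm to verify local threshold testability of deterministic finite automata*. arXiv:2105.10654.
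14. Tseitin, G.S. *On the complexity of derivation in propositional calculus*. Studies in Constructive Mathematics and Mathematical Logic, Part II, pp. 115–125, 1968.
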